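# Nearly Tight Lower Bounds for $\ell_0$ Minimization with B-Spline Framelets under the Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The wavelet frame based $\ell_0$ model of Zhang, Dong and Lu is solved in practice by methods with local guarantees, such as penalty decomposition (PD). We study what a global guarantee must cost. Fix an undecimated tensor product B-spline framelet of any order and any number of levels, fix positive rational weights for its high-pass bands, and fix a pixel range that is large enough relative to these weights. The only input is then an image with $n$ pixels of $O(\log n)$ bits each. We prove that the denoising problem is NP-hard even for images of constant height. Under the Exponential Time Hypothesis (ETH) it cannot be solved in time $2^{o(n/\log^2n)}$, while exhaustive search takes time $2^{O(n)}$. On square images, an objective error of $\varepsilon$ per pixel can be reached in time $2^{O(\varepsilon^{-2})}\mathrm{poly}(n)$, and under ETH the exponent $2$ cannot be lowered. For a fixed penalty parameter, the subproblem of the PD method needs only time $2^{O(\varepsilon^{-1}\log(1/\varepsilon))}\mathrm{poly}(n)$.

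## 1. Introduction

Sparsity under a wavelet frame is a standard prior for images, and counting nonzero coefficients is the most direct way to impose it. The resulting problems are commonly described as hard. The hardness theorems behind this description, however, allow an adversary to choose a matrix, whereas in imaging the transform is fixed and only the image varies. This paper treats the latter situation.

### 1.1. Image Restoration

To recover an image $u\in\mathbb R^n$ from a noisy observation $f$ of $Au$, Zhang, Dong and Lu [ZDL] proposed the model
$$
F^*=\min_{u\in\mathcal Y}F(u),\qquad F(u)=\frac12\|Au-f\|_2^2+\sum_\omega\lambda_\omega\|(Wu)_\omega\|_0. \tag{1.1}
$$
Here $W$ is a framelet transform, $\omega$ runs over its rows, and $\mathcal Y$ is typically a box. Their PD method increases $\varrho$ geometrically and applies block coordinate descent (BCD) to
$$
p_\varrho(u,\alpha)=\frac12\|Au-f\|_2^2+\sum_\omega\lambda_\omega\|\alpha_\omega\|_0+\frac\varrho2\|Wu-\alpha\|_2^2. \tag{1.2}
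$$
They showed that the cluster points of BCD are local minimizers of (1.2) when $\mathcal Y=\mathbb R^n$ and $A^\top A\succ0$. Later work includes local optimality results for PD methods [LZ], augmented Lagrangian methods [DZ, RX], and the analysis of capped approximations to composite $\ell_0$ problems [LiZ].

### 1.2. Complexity of $\ell_0$ Based Approaches

Sparse approximation [Na], the minimization of violated linear equations [AK], and cosparse recovery [NDEG] are NP-hard. The results closest to ours are those of Tillmann, Gribonval and Pfetsch [TGP], who proved that cosparse projection is strongly NP-hard, and of Alexeev and Ward [AW], who treated truncated quadratic regularization. In all these results, and in the recent barrier of [LMW], a matrix is part of the input. For the Potts model, which counts the nonzero differences between neighboring pixels, NP-hardness with general data terms goes back to [BVZ]. We know of no earlier hardness theorem for (1.1) with $A=I$ and a fixed B-spline framelet.

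Many local problems in the plane can be solved in time exponential in roughly $\sqrt n$, and approximated in time exponential in roughly $1/\varepsilon$ [Ba]. Marx [Ma] showed that, under ETH, the latter exponent is optimal for several planar graph problems.

### 1.3. Motivations and Contributions

Framelet filters are local, and for the $\ell_1$-norm they are closely related to discretized differential operators [CDOS]. One might therefore expect (1.1) to be as tractable as other planar problems. This is true of the subproblem (1.2), but we show that under ETH it is false for the model itself. The table gives the running times for denoising, with polynomial factors omitted and $\eta>0$ arbitrary.

| | Small constant error, constant height | Error $\varepsilon n$, square image |
|---|---|---|
| Subproblem (1.2), achievable | $\mathrm{poly}(n,\varrho)$ | $((2+\varrho)/\varepsilon)^{O(1/\varepsilon)}$ |
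| Model (1.1), achievable | $2^{O(n)}$ | $2^{O(\varepsilon^{-2})}$ |
| Model (1.1), impossible under ETH | $2^{o(n/\log^2n)}$ | $2^{O(\varepsilon^{-2+\eta})}$ |

The reason is that exactly vanishing framelet coefficients can add and halve real numbers. A thin strip of pixels can therefore transmit arbitrarily many bits, even though the observed image has low precision.

**Contributions.** For a fixed framelet, fixed weights and a sufficiently large fixed pixel range, we prove the following.

1) Every local system of linear equations can be realized by framelet coefficients, with bounded pixel values and a constant number of pixels per site. The realization tolerates isolated violations (Theorem 3.1).

2) Denoising is NP-hard and obeys the lower bounds in the table (Theorem 3.4). Under ETH, the time needed for error $n^{1-\beta}$ is thus $\exp(n^{2\beta+o(1)})$ for every rational $0<\beta\le1/2$.

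3) Under ETH, replacing BCD by a highly accurate global solver for $o(n/\log^2n)$ outer iterations does not suffice to solve the model, even with post-processing in time $2^{o(n/\log^2n)}$ (Corollary 3.5).

The upper bounds use standard techniques and serve to show sharpness. The lower bounds also borrow several ideas. Forcing a binary choice through two penalized variables with a nonzero sum appears in [AW]. Passing partial sums along a structure of small width is familiar from subset sum reductions; see, e.g., [BM]. Reductions from general to structured linear systems are studied in [KZ]. Combining a grid layout with a short probabilistically checkable proof follows [Ma].

Section 2 gives the setting and the upper bounds, and Section 3 gives the lower bounds.

## 2. Model and Algorithms

Images have size $N_1\times N_2$, with $n=N_1N_2$ and periodic boundary conditions. We call $N_2$ the height. Distances in $\mathbb Z^2$ are taken in the maximum norm. A Laurent polynomial acts on images by $\langle X^iY^j,u\rangle=u(i,j)$. Constants $c,C>0$ may depend on the fixed parameters of the model, but not on its input.

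### 2.1. Model

Fix an order $r\ge1$ and a number of levels $L\ge1$. The orders $1,2,4$ give the Haar, piecewise linear and piecewise cubic framelets of [RS] that are used in [ZDL]. Put
$$
P_{l,i}(z)=(1+z^{2^l})^{r-i}(1-z^{2^l})^i\prod_{0\le m<l}(1+z^{2^m})^r,\qquad 0\le l<L,\quad 0\le i\le r.
$$
Up to a nonzero factor, the rows of $W$ in level $l$ and band $(i,j)$ are the translates of $P_{l,i}(X)P_{l,j}(Y)$. This factor does not affect (1.1), so we identify each row $\omega$ with its integer polynomial. A row is *high-pass* if $(i,j)\ne(0,0)$.

The weights are fixed rational numbers that depend only on the level and band. They are positive for high-pass rows and nonnegative for low-pass rows.

Let $d=2^{L-1}$, $U=X^d$, $V=Y^d$, and
$$
G_1(z)=(1+z^d)^{r-1}\prod_{0\le m<L-1}(1+z^{2^m})^r,\qquad G=G_1(X)G_1(Y).
$$
The *coarse image* of $u$ is $\bar u(p)=\langle U^{p_1}V^{p_2}G,u\rangle$ for $p\in\mathbb Z^2$. A *cell* is a set $p+\{0,1\}^2$. The three products of $U^{p_1}V^{p_2}G$ with
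$$
(1-U)(1+V),\qquad(1+U)(1-V),\qquad(1-U)(1-V) \tag{2.1}
$$
are rows of level $L-1$. We call them the *Haar rows* of the cell. Each adds two of the four values of $\bar u$ on the cell and subtracts the other two, and all three pairings occur. Let $\lambda>0$ be the smallest of their three weights.

**Lemma 2.1.** *If a high-pass row equals $G\,q(U,V)$ for a Laurent polynomial $q$, then it is a Haar row of a cell.*

*Proof.* A row of level $l<L-1$ has width at most $r(d-1)\le\deg G_1$ in each variable. Widths add under multiplication, so $q$ would be a monomial. This is impossible because the row vanishes at $(1,1)$ and $G$ does not.

At level $L-1$, the polynomial $G_1$ divides $P_{L-1,i}$ only if $i\le1$, since $1+z^d$ and $1-z^d$ are coprime. The quotient of the row by $G$ is therefore a monomial times a polynomial in (2.1). As the quotient is a Laurent polynomial in $U,V$, both exponents of the monomial are multiples of $d$. ∎

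### 2.2. Algorithms for Problems (1.1) and (1.2)

Eliminating $\alpha$ from (1.2) gives
$$
F_\varrho(u)=\frac12\|Au-f\|_2^2+\sum_\omega\min\Big\{\lambda_\omega,\frac\varrho2(Wu)_\omega^2\Big\}.
$$
An *$\varepsilon$-solution* for $F$ or $F_\varrho$ is a point of $\mathcal Y$ whose value exceeds the minimum by at most $\varepsilon n$.

**Theorem 2.2.** *Let $A=I$ and $\mathcal Y=[0,B]^n$ with $B$ a fixed rational number. Let $f\in\mathcal Y$, $\varrho>0$ and $0<\varepsilon\le1/2$ be rational. Up to factors polynomial in the input length, one can compute*

*(a) a minimizer of $F$ in time $2^{O(n)}$, and an $\varepsilon$-solution for $F$ in time $2^{O(\varepsilon^{-2})}$;*

*(b) an $\varepsilon$-solution for $F_\varrho$ in time $((2+\varrho)/\varepsilon)^{O(\min\{1/\varepsilon,N_2\})}$.*

*Proof.* For each set of rows, project $f$ onto the part of $\mathcal Y$ where these rows vanish. This is a rational convex quadratic program, which is solvable in polynomial time [KTK]. The best of the $2^{O(n)}$ projections minimizes $F$.

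Next, cut the image into blocks of side at most $\sigma=\lceil C/\varepsilon\rceil$, leaving a direction uncut if its length is at most $\sigma$. Only $O(n/\sigma)$ rows meet two blocks. Deleting their terms changes $F$ and $F_\varrho$ pointwise by at most $\varepsilon n/2$. Exhaustive search in each block now proves (a).

Each penalty term of $F_\varrho$ is $\sqrt{2\lambda_\omega\varrho}$-Lipschitz in $(Wu)_\omega$. Restricting the pixels to $O((1+\sqrt\varrho)/\varepsilon)$ equally spaced values therefore costs at most $\varepsilon n/2$. Each term involves $O(1)$ cyclically consecutive columns. Dynamic programming across a block thus has to remember only $O(\min\{\sigma,N_2\})$ pixels, which proves (b). ∎

**Remark 2.3.** Rounding preserves equalities between pixels, so the proof of (b) also applies to the Potts model and gives time $(1/\varepsilon)^{O(\min\{1/\varepsilon,N_2\})}$. Rounding does not preserve the four-term relations (2.1).

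## 3. Lower Bounds

### 3.1. Realization of Local Systems by Framelets

A *$\Delta$-local system* consists of real variables and nonzero homogeneous linear equations, each attached to a site of an $m_1\times m_2$ array in $\mathbb Z^2$. At most $\Delta$ variables and equations are attached to any site. Each equation has integer coefficients of total absolute value at most $\Delta$, and involves only variables within distance $1$. Some variables are marked as *tests*.

We first show that framelets can enforce the equations of such a system, while charging exactly $\lambda$ for each nonzero test.

**Theorem 3.1.** *There is a constant $C=C(r,L,\Delta)$ with the following property. Given a $\Delta$-local system and sizes $N_i\ge Cm_i$, one can compute in time polynomial in $n$ a set $\Gamma$ of Haar rows, each attached to a point of $\mathbb Z^2$, an integer image $g$, and an integer matrix $E$ that maps assignments to images. Together with a map $u\mapsto\xi(u)$ from images to assignments, they satisfy (a)–(d) below. Here a* fault *of $u$ is a row $\omega\in\Gamma$ with $\langle\omega,u\rangle\ne0$.*

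*(a) We have $1\le g\le C$. Moreover, $\langle\omega,g\rangle=0$ for $\omega\in\Gamma$, and $|\langle\omega,g\rangle|\ge1$ for every other row.*

*(b) The $\ell_2$ and $\ell_\infty$ operator norms of $E$ are at most $C$. If $\xi$ solves the equations, then $E\xi$ has one fault of weight $\lambda$ for each nonzero test, and no other faults.*

*(c) For all images $u$, assignments $\xi'$ and $M\in\mathbb R$, we have $\|\xi(u)-\xi'\|_2\le C\|u-Mg-E\xi'\|_2$.*

*(d) An equation holds at $\xi(u)$ if at most one fault of $u$ lies within distance $10$ of it. A test is zero at $\xi(u)$ if no fault lies within distance $10$ of it.*

*Proof.* **Step 1: nets and gates.** Write each equation without cancellation as $\sum_{i=1}^m\epsilon_ix_i=0$, where $\epsilon_i=\pm1$ and variables may repeat. If $m=1$, double the equation first. Introduce auxiliary variables $s_i$, $i\in\mathbb Z/m\mathbb Z$, at its site, and replace the equation by
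$$
s_{i-1}+\epsilon_ix_i-s_i=0,\qquad 1\le i\le m.
$$
These equations sum to the original one. We extend assignments linearly by taking $s_0=0$ and letting $s_1,\dots,s_{m-1}$ be the partial sums, so that solutions extend to solutions. The new equations are distinct, and up to sign each has the form $x+y-z=0$ with three distinct variables.

For each variable $x$, introduce four unknowns $x^1,\dots,x^4$. For each new equation $e\colon x+y-z=0$, introduce four unknowns $e^1,\dots,e^4$. We call all these unknowns *nets*, and write $[x]=x^1+x^2-x^3-x^4$, and likewise $[e]$. The *gates* of $e$ are the five linear forms
$$
x^j+y^j-z^j-e^j\quad(1\le j\le4),\qquad [e].
$$
If they all vanish, then $[x]+[y]-[z]=0$. A test $x$ has the single gate $[x]$. Nets and gates inherit the sites of their variables and equations.

Let $Z$ be the space of valuations of the nets in which $[x]=0$ for every variable, and $e^j=x^j+y^j-z^j$ for all $e$ and $j$. Every gate vanishes on $Z$. The coordinates $x^1,x^2,x^3$ are free, and they give a basis of $Z$ whose members have entries $0,\pm1$ and supports of bounded diameter. We claim:

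$(*)$ Distinct nets are distinct as linear forms on $Z$. The only linear relations on $Z$ among the four nets of a gate are the multiples of that gate.

To see this, let $v_1,v_2,v_3$ be the standard basis of $\mathbb R^3$ and put $v_4=v_1+v_2-v_3$. In the free coordinates, $x^j$ is the form $\mathbf 1_x\otimes v_j$ and $e^j$ is the form $(\mathbf 1_x+\mathbf 1_y-\mathbf 1_z)\otimes v_j$. These tensors are distinct, and those of any gate span a space of dimension three. This proves $(*)$.

**Step 2: a drawing.** Our *objects* are the nets, three copies of each gate of an equation, and one copy of each gate of a test. Boundedly many objects share a site. We can therefore color them with $\{0,\dots,Q-1\}$, where $Q=O(1)$, so that distinct objects of the same color have sites at distance at least $20$.

Give an object with site $\sigma$ and color $j$ the center $Q\sigma+(j,j)$. Draw a net as the boundary of the square of radius $2Q$ about its center. Draw a gate as a cross with four axis-parallel arms of length $4Q$.

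A figure of color $j$ uses only grid lines congruent to $j$ modulo $Q$, and figures of the same color are at least $12Q$ apart. Thus at most two figures pass through any point, and they meet only in transversal crossings away from their corners, centers and endpoints. The center of a gate lies strictly inside the squares of its four nets, and each arm crosses each of these squares.

Label the unit edges of each square by its net. Label the four arms of each cross by the four nets of its gate, in an order chosen below.

We now thicken the drawing to a set $S$ of coarse pixels. Let $K=\deg G_1$ and $H=K+6$. Replace each drawn vertex $p$ by the square $Hp+\{0,1,2,3\}^2$. Replace each drawn unit edge by the strip of width $4$ between the squares of its endpoints, and give the strip the label of the edge. Divide each vertex square into four $2\times2$ blocks, and assign them to the north, east, west and south edges as follows:
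$$
\begin{matrix}\mathsf N&\mathsf N&\mathsf E&\mathsf E\\ \mathsf N&\mathsf N&\mathsf E&\mathsf E\\ \mathsf W&\mathsf W&\mathsf S&\mathsf S\\ \mathsf W&\mathsf W&\mathsf S&\mathsf S\end{matrix}
$$
Each block takes the label of its edge. At a vertex with fewer than four edges only one label occurs, and all four blocks take it. A *link* is a strip together with its two blocks. A *joint* is the central cell of a vertex square.

Every cell in $S$, other than the joint at the center of a cross, carries at most two labels. This is clear for cells inside a strip or a vertex square. A cell that meets both a strip and a vertex square meets either one block, or two blocks of which one belongs to that strip.

Substituting labels into a Haar row of a cell in $S$ gives a linear form in the nets. At the center of a cross, exactly one of the three Haar rows gives the gate, up to sign. Order the arms so that this *gate row* has weight $\lambda$. Define $\Gamma$ to consist of the gate rows, together with the Haar rows of cells in $S$ whose forms are identically zero.

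On a cell with two labels, each form is a multiple of their difference. Hence $(*)$ gives:

$(**)$ A Haar row of a cell in $S$ belongs to $\Gamma$ if and only if its form vanishes on $Z$.

Attach a row of $\Gamma$ with cell $p+\{0,1\}^2$ to a point of $\mathbb Z^2$ nearest to $p/(HQ)$. Rows on the figure of an object are then within distance $6$ of its site. Finally, translate the drawing into the image, leaving a sufficiently large constant margin. This is possible when $N_i\ge Cm_i$.

**Step 3: from coarse pixels to pixels.** For each $p\in S$ we construct an integer image $\psi_p$, bounded by a constant and supported within a constant distance of $dp$, such that
$$
\bar\psi_p=\delta_p\quad\text{on }S. \tag{3.1}
$$
Write $G_1=\sum_{i=0}^K\gamma_iz^i$, where $\gamma_K=1$. Define an integer sequence $\chi$ by $\chi(x)=0$ for $x<K$ and $\sum_i\gamma_i\chi(x+i)=\delta_0(x)$. For $R\ge1$, let $\chi_R$ equal $\chi$ on $x<dR+K$ and vanish elsewhere. Then
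$$
\sum_i\gamma_i\chi_R(dy+i)=\delta_0(y)\qquad\text{for }y\notin[R,R+K).
$$
Take $\psi_p$ to be the translate of $\chi_R\otimes\chi_{R'}$ by $dp$. With $I=p_1+[R,R+K)$ and $I'=p_2+[R',R'+K)$, the difference $\bar\psi_p-\delta_p$ is supported in
$$
(I\times\{p_2\})\cup(\{p_1\}\times I')\cup(I\times I').
$$

Call an interval $Hj+[4,H)$ a *gap*. A product of two gaps misses $S$. Among any $8Q+1$ consecutive unit edges of a grid line, at least one is not drawn. We can therefore choose $R,R'\le H(8Q+2)$ so that $I$ and $I'$ lie in gaps and all three sets above miss $S$. This proves (3.1).

For a valuation $\zeta$ of the nets, put
$$
\Psi\zeta=\sum_{p\in S}\zeta(\text{label of }p)\,\psi_p.
$$
The faults of $\Psi\zeta$ are exactly the rows of the gates that do not vanish at $\zeta$. Define $E\xi=\Psi\zeta$, where $\zeta(x^1)$ is the value of $x$ in the extension of $\xi$ and all other nets are zero. The matrix $E$ has bounded entries, and boundedly many nonzero entries in each row and column. This proves (b).

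**Step 4: the image $g$.** Consider the family consisting of the images $\Psi\zeta$, for $\zeta$ in the basis of $Z$, and the images
$$
\varphi_z=\delta_z-\sum_{p\in S}\bar\delta_z(p)\,\psi_p,\qquad z\text{ any pixel}.
$$
They have bounded integer entries, supports of bounded diameter, and bounded overlap. Since $\bar\varphi_z=0$ on $S$, every row of $\Gamma$ annihilates the whole family.

Conversely, suppose that a high-pass row $\omega$ annihilates the family. The equations $\langle\omega,\varphi_z\rangle=0$ say that
$$
\omega=G\sum_{p\in S}\langle\omega,\psi_p\rangle\,U^{p_1}V^{p_2}.
$$
In particular $\omega$ lies near the drawing. Because of the margin, this is an identity of Laurent polynomials. By Lemma 2.1, $\omega$ is a Haar row, and cancelling $G$ shows that its cell lies in $S$. As $\omega$ also annihilates $\Psi Z$, statement $(**)$ gives $\omega\in\Gamma$.

Order the family. Assign each high-pass row outside $\Gamma$ to the last member that it does not annihilate. Each member receives $O(1)$ rows. We now form a linear combination of the family, choosing the coefficients in order. Each row assigned to the current member vanishes on the partial sum for only one value of the current coefficient, and later members do not affect that row. Bounded integer coefficients therefore suffice to make all these rows nonzero.

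Add an integer constant to obtain an image $g$ with $1\le g\le C$. This leaves the high-pass rows unchanged and makes every low-pass row at least $1$. Thus (a) holds.

**Step 5: decoding.** Choose one coarse pixel in each of the $16Q$ links of the square of a net. Define the value of the net at $u$ to be the most frequent value of $\bar u$ at these pixels, breaking ties arbitrarily. Put $\xi_x(u)=[x]$.

On $S$, the coarse image of $Mg+E\xi'$ comes from a valuation with $[x]=\xi'_x$. Hence $\xi_x(u)-\xi'_x$ is a signed sum of four coarse values of $u-Mg-E\xi'$. Different nets use different coarse pixels, so (c) follows.

Call a link or joint *damaged* if it contains the cell of a fault. One fault damages at most one link or joint, and so affects at most two figures. On a cell with one label and no fault, all three Haar rows vanish, so $\bar u$ is constant. Consequently $\bar u$ is constant on each undamaged link. At a crossing of two different labels, the first two rows in (2.1) belong to $\Gamma$. If neither is a fault, then diagonally opposite values of $\bar u$ are equal, so both values pass straight through the joint.

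If the square of a net has at most one damaged link or joint, its undamaged links remain connected through undamaged joints. They all carry the same value, which is therefore the value of the net.

Now suppose that this is so for all four nets of a gate, and that some cross of the gate is entirely undamaged. Each arm meets the square of its net at an undamaged joint with one label. This joint is adjacent to an undamaged link of the square. The arm therefore carries the value of its net to the center, and the gate vanishes at the decoded values.

All figures relevant to an equation or a test lie within distance $10$ of it. With at most one fault there, each gate of an equation has an undamaged copy among its three. With no fault there, the single cross of a test is undamaged. This proves (d). ∎

### 3.2. Encoding of Formulas by Local Systems

A *formula* will mean a conjunction of $k$ clauses, each with at most three literals on distinct variables, in which every variable occurs at most $b$ times. Here $b\ge3$ is an absolute constant, fixed in Section 3.3. We assume that $k$ is large and put
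$$
t=\lceil\log_2(3k)\rceil,\qquad s=\lceil\sqrt k/t\rceil.
$$

A *switch* occupies $t+1$ consecutive sites of a horizontal or vertical line, numbered $0,\dots,t$. It has variables $c_j,z_j$ at site $j$, an *output* $x$ at site $0$, and the equations
$$
c_{j+1}=2c_j,\quad z_{j+1}=z_j\quad(0\le j<t),\qquad x+z_0=c_0. \tag{3.2}
$$
Its tests are $x$ and $z_t$. The switch is *Boolean* at an assignment if $c_0\ne0$ and $x\in\{0,c_0\}$. Its *bit* is then $x/c_0$.

Let $\xi^0$ be the assignment with $c_j=2^{j-t}$ in every switch and all other variables zero. The fidelity term will discourage $c_t$ from vanishing. Because $c_0$ is so small, that term will be almost indifferent to the bits.

The remaining equations will be grouped into *lines*, and each switch will belong to one or two lines. A line is *intact* if its equations hold and all its switches are Boolean.

**Theorem 3.2.** *From a formula one can construct in polynomial time a $\Delta$-local system, with $\Delta$ an absolute constant, in either of two formats: a strip of $O(kt^2)\times1$ sites, or a square of side $O(t\sqrt k)$. Its switches are at mutual distance at least $50$, its only tests are those of the switches, and the following statements hold.*

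*(a) If the formula is satisfiable, the equations have a solution $\xi$ with exactly one nonzero test in each switch, $\|\xi\|_\infty\le1$, and $\|\xi-\xi^0\|_2^2=O(t^2/k)$.*

*(b) Suppose that every truth assignment violates at least $q\ge1$ clauses. Then at every real assignment some line is not intact. In the square format, at least $q/(bs)$ lines are not intact.*

*Proof.* **Step 1: a single line.** Suppose that $m\le2^t$ switches, called *terminals*, have their outputs at distinct sites of a segment. Suppose also that they are partitioned into groups of size at most $b$. Each group carries a constraint, which is either a clause or the requirement that all its bits agree. We shall check these constraints by extending the segment by $O(mt^2)$ sites.

Put a reference variable $c$ at every site of the line. Require neighboring references to be equal, and require the variable $c_0$ of each switch of the line to equal the reference at its site. New switches will be placed along the extension, starting $2t$ sites apart.

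Two lists of switches, each ordered along the line and with outputs $x_1,\dots,x_\mu$ and $x'_1,\dots,x'_\mu$, can be compared as follows. On a stretch that starts just before both lists and contains them, put variables $y_\sigma,y'_\sigma$ at each site $\sigma$. Require both to be zero at the first site. Impose $2y_\sigma=y_{\sigma-1}+x_j$ at the site of $x_j$, and $y_\sigma=y_{\sigma-1}$ elsewhere. Treat $y'$ in the same way, and require $y=y'$ at the last site. These equations say that
$$
\sum_{j=1}^\mu2^{j-\mu-1}x_j=\sum_{j=1}^\mu2^{j-\mu-1}x'_j.
$$
For Boolean switches with a common $c_0$, this holds exactly when the two bit strings are equal.

Number the terminals $0,\dots,m-1$ so that each group is consecutive. Radix sort brings them into this order in $t$ passes. The $i$th pass is a stable partition according to the $i$th least significant binary digit. Let $\Pi_0$ be the list of terminals, and place new lists $\Pi_1,\dots,\Pi_t$ of $m$ switches successively on the extension. For pass $i$, compare the two sublists of $\Pi_{i-1}$ determined by the digit with the corresponding initial and final parts of $\Pi_i$. Each site takes part in boundedly many comparisons.

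In $\Pi_t$ every group is consecutive. Insert two extra switches, with outputs $x',x''$, after each clause group. Chains of equal variables bring the outputs of each group to one site, using boundedly many variables per site. For an agreement constraint, require the outputs to be equal. For a clause, require
$$
\sum_{\text{positive literals}}x+\sum_{\text{negative literals}}(c-x)=c+x'+x''.
$$
The two extra bits can be chosen to satisfy this equation exactly when the clause is true.

On an intact line, the terminal bits therefore satisfy all constraints. Conversely, any terminal bits that satisfy the constraints extend to a solution with $c=2^{-t}$. In this solution all variables other than the $c_j$ of the switches lie in $[0,2^{-t}]$.

**Step 2: the strip.** Place one terminal for each occurrence of a variable, at intervals of $2t$. Apply Step 1 to require that the occurrences of each variable agree. Apply it again, with the last list as terminals, to check the clauses. Regard the result as one line. Its length is $O(kt^2)$, and it can be intact only if the formula is satisfiable.

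**Step 3: the square.** Color the variables with $2b+1$ colors so that the variables of each clause have different colors. Split the color classes into $O(k/s)$ sets of at most $s$ variables. Assign the $i$th set to the horizontal line at height $50i$.

Assign the clauses one by one to vertical lines at abscissas $50j$. We require that line $j$ has fewer than $s$ clauses so far. We also require $|j-j'|>t$ whenever line $j'$ holds an earlier clause that shares a horizontal line with the current clause. These requirements exclude at most
$$
k/s+3bs(2t+1)=O(t\sqrt k)
$$
values of $j$. Hence $O(t\sqrt k)$ vertical lines suffice.

For each occurrence of a variable in a clause, place a horizontal switch whose site $0$ is the intersection of their two lines. It is a terminal of both lines. These switches are at least $50$ apart, and each line has at most $bs$ terminals.

Apply Step 1 to the horizontal lines to check agreement, and to the vertical lines to check the clauses. Place the new switches to the right of the grid and above it, respectively, leaving a margin of $t+50$. The side of the resulting array is $O(t\sqrt k+st^2)=O(t\sqrt k)$.

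Suppose that $\mu$ lines are not intact. Give each variable on an intact horizontal line the common bit of its occurrences, and set the other variables arbitrarily. A violated clause must involve a line that is not intact, and each line is involved in at most $bs$ clauses. Thus $q\le bs\mu$, which proves (b).

In either format, a satisfying truth assignment gives a solution that differs from $\xi^0$ by at most $2^{-t}$ in each of $O(kt^2)$ variables. This proves (a). ∎

### 3.3. Complexity of the Model

We next combine the two constructions. The main point is that an image cannot gain by violating equations or by setting switches to zero.

**Theorem 3.3.** *Fix $0<\kappa\le1$. There are constants $c,C,h,B_0$ with the following property. Given a formula with $k\ge C$ clauses, choose one of the formats*

- *strip: $N_1\ge Ck\log^2k$, $N_2=h$ and $J=1$;*
- *square: $N_1=N_2=N\ge C\sqrt k\log k$ and $J=\lfloor N/(C\sqrt k\log k)\rfloor^2$.*

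*In time polynomial in $n$ one can compute a rational number $\tau$ and an image $f_0\in[0,B_0]^n$ with entries in $2^{-t}\mathbb Z$, such that the following holds whenever $\kappa I\preceq A^\top A\preceq I$, $f=Af_0$, and $\mathcal Y$ is a closed set containing $[0,B_0]^n$.*

*(a) If the formula is satisfiable, then $F^*\le\tau+\lambda J/2$.*

*(b) If every truth assignment violates at least $q\ge1$ clauses, then $F^*\ge\tau+\lambda$. In the square format we also have $F^*\ge\tau+c\lambda Jq(\log k)/\sqrt k$.*

*Proof.* Take $J$ copies of the system of Theorem 3.2 at mutual distance at least $50$. Apply Theorem 3.1 to their union, and denote its constant by $C_1$. Let $m_0$ be the number of switches, and put
$$
f_0=Mg+aE\xi^0,\qquad\Lambda=\sum_{\omega\notin\Gamma}\lambda_\omega,\qquad\tau=\Lambda+\lambda m_0.
$$
Here $a$ is a fixed positive integer with $a^2\ge8\lambda C_1^2/\kappa$. We then fix an integer $M\ge aC_1$, independent of the formula and of $n$, so large that
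$$
|\langle\omega,f_0\rangle|\ge\frac M2\quad(\omega\notin\Gamma),\qquad\sum_\omega\lambda_\omega\langle\omega,v\rangle^2\le\frac{\kappa M^2}{16}\|v\|_2^2\quad(v\in\mathbb R^n). \tag{3.3}
$$
This is possible by Theorem 3.1(a),(b) and because the filters are fixed. Set $B_0=C_1(M+a)$. Then $Mg+aE\xi\in[0,B_0]^n$ whenever $\|\xi\|_\infty\le1$.

For (a), take the solution $\xi$ of Theorem 3.2(a) in every copy. By Theorem 3.1(a),(b),
$$
F(Mg+aE\xi)\le\Lambda+\lambda m_0+\tfrac12a^2C_1^2\|\xi-\xi^0\|_2^2=\tau+O(Jt^2/k).
$$
This is at most $\tau+\lambda J/2$ for large $k$.

For (b), let $u$ be any image and put $v=u-f_0$. The fidelity term is at least $\kappa\|v\|_2^2/2$. If a row $\omega\notin\Gamma$ vanishes at $u$, then $|\langle\omega,v\rangle|\ge M/2$. By (3.3), the total weight of such rows is at most $\kappa\|v\|_2^2/4$.

Call a switch *dead* if its variable $c_t$ is zero at $\xi(u)$. Theorem 3.1(c), with $\xi'=a\xi^0$, gives $a^2\,\#\{\text{dead switches}\}\le C_1^2\|v\|_2^2$. By the choice of $a$, it follows that
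$$
F(u)\ge\tau+\lambda D,\qquad D:=\#\{\text{faults}\}+2\,\#\{\text{dead switches}\}-m_0. \tag{3.4}
$$

The *zone* of a switch is the set of points within distance $10$ of its sites. Since switches are at least $50$ apart, a ball of radius $10$ meets at most one zone. For a switch $\sigma$, let $w_\sigma$ be the number of faults in its zone, increased by $2$ if the switch is dead.

Suppose that $w_\sigma\le1$. Then the switch is not dead, and its equations (3.2) hold by Theorem 3.1(d). Hence $x+z_t=c_0=2^{-t}c_t\ne0$. Some test is therefore nonzero, so the zone contains a fault and $w_\sigma=1$. The two tests are $t>20$ apart. One of them thus has no fault within distance $10$ and is zero, so the switch is Boolean.

We have shown that $w_\sigma\ge1$ always, and that equality makes the switch Boolean. Moreover,
$$
D=\sum_\sigma(w_\sigma-1)+\#\{\text{faults outside all zones}\}.
$$
In particular, at most $D$ switches are not Boolean.

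Call a fault *stray* unless it lies in a zone with $w_\sigma=1$. Since $w_\sigma\le2(w_\sigma-1)$ when $w_\sigma\ge2$, there are at most $2D$ stray faults. An equation that fails has at least two faults within distance $10$, and one of them must be stray. Hence $O(D)$ equations fail.

It follows that at most $C_2D$ lines are not intact, for a constant $C_2$. As $D$ is an integer, Theorem 3.2(b) gives $D\ge1$. In the square format it gives $D\ge Jq/(C_2bs)$. Since $s=O(\sqrt k/\log k)$, assertion (b) follows from (3.4). ∎

The hypothesis ETH states that, for some $c>0$, satisfiability of 3-CNF formulas with $m$ variables cannot be decided in time $O(2^{cm})$. The reduction of [PY] bounds the number of occurrences of each variable by an absolute constant, which we take as $b$. It preserves satisfiability, and changes the number of clauses and any constant gap only by constant factors. We use the following facts and hypothesis for such formulas.

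1. Satisfiability is NP-hard, and under ETH it cannot be decided in time $2^{o(k)}$ [IPZ].
2. There are $\gamma>0$ and a polynomial-time map from formulas with $k_0$ clauses to formulas with $k\le k_0(\log k_0)^{O(1)}$ clauses with the following property. Satisfiable formulas remain satisfiable, and unsatisfiable ones become formulas in which every assignment violates at least $\gamma k$ clauses [Di1].
3. The stronger hypothesis Gap-ETH [Di2, MR] implies that, for some $\gamma>0$, these two kinds of formulas cannot be distinguished in time $2^{o(k)}$.

Together with Theorem 3.3, they give our main result.

**Theorem 3.4.** *Fix the framelet and weights as in Section 2.1. Let $A=I$, and let $\mathcal Y$ be $\mathbb R^n$, $[0,\infty)^n$, or $[0,B]^n$ with $B\ge B_0$. Consider inputs $f\in[0,B_0]^n$ with $O(\log n)$ bits per pixel.*

*(a) Computing $F^*$ within $\lambda/5$ is NP-hard, both for images of height $h$ and for square images. Under ETH, neither case can be solved in time $2^{o(n/\log^2n)}$.*

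*(b) For each rational $0<\beta\le1/2$, computing $F^*$ within $n^{1-\beta}$ on square images is NP-hard. Under ETH it cannot be done in time $2^{O(n^{2\beta-\eta})}$ for any $\eta>0$. Under Gap-ETH it cannot be done in time $2^{o(n^{2\beta}/\log^2n)}$.*

*(c) Under ETH, no algorithm computes $\varepsilon$-solutions for $F$ in time $2^{O(\varepsilon^{-2+\eta})}\mathrm{poly}(n)$ for any $\eta>0$. Under Gap-ETH, none does so in time $2^{o(\varepsilon^{-2}/\log^2(1/\varepsilon))}\mathrm{poly}(n)$.*

*Proof.* For (a), use Theorem 3.3 with $J=1$ and $n=\Theta(k\log^2k)$. An estimate within $\lambda/5$ distinguishes $F^*\le\tau+\lambda/2$ from $F^*\ge\tau+\lambda$. Since $n/\log^2n=\Theta(k)$, the first fact applies.

For (b), take a formula with gap $\gamma$. Use the square format with $N=\lceil(C_3\sqrt k\log k)^{1/(2\beta)}\rceil$, where $C_3\ge C$ is a large constant. Then $J\ge n/(4C^2k\log^2k)$. For large $k$, the two bounds of Theorem 3.3 differ by at least
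$$
\lambda J\Big(c\gamma\sqrt k\log k-\frac12\Big)\ge\frac{c'n}{\sqrt k\log k}\ge c'C_3\,n^{1-\beta}>2n^{1-\beta},
$$
where $c'>0$ does not depend on $C_3$. An estimate within $n^{1-\beta}$ therefore decides the gap problem. Also, $n^{2\beta}=\Theta(k\log^2k)$ and $\log n=\Theta(\log k)$. The three assertions now follow from the three items listed above.

For (c), take $\varepsilon=n^{-1/2}$ in (b), and note that $F$ can be evaluated exactly at a rational image. ∎

Finally, we return to the PD method. Suppose that an algorithm may request, at unit cost, a global $\varepsilon$-solution for $F_\varrho$. It must be correct whichever valid answers it receives.

**Corollary 3.5.** *Let $\mathcal Y=[0,B]^n$ with $B\ge B_0$ rational, and assume ETH. For images of height $h$, the time lower bound of Theorem 3.4(a) persists for algorithms that make such requests with*
$$
\log(2+\varrho)+\log(1/\varepsilon)=o(n/\log^2n).
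$$
*For the schedule $\varrho_j=\delta^j\varrho_0$ with $\delta$ and $\varrho_0$ fixed, this covers the first $o(n/\log^2n)$ outer iterations.*

*Proof.* By Theorem 2.2(b), each request can be answered in time $2^{o(n/\log^2n)}$. Replacing the requests by this computation would contradict Theorem 3.4(a). ∎

**Remark 3.6.** Rescaling shows that the lower bounds hold for $\mathcal Y=[0,255]^n$ after all weights are multiplied by $(255/B)^2$. Since $F^*\le F(f)=O(n)$, Theorem 3.4(c) also applies to approximation within a factor $1+\varepsilon$. By Theorem 3.3, the lower bounds of Theorem 3.4 extend to deconvolution with any fixed finite rational kernel whose symbol has modulus in $(0,1]$ everywhere.

## 4. Conclusion

For every undecimated B-spline framelet, with fixed weights and a sufficiently large pixel range, we have nearly determined the worst-case cost of $\ell_0$ denoising under ETH. Exhaustive search over supports is optimal up to a factor $\log^2n$ in the exponent. Exhaustive search in blocks of side $O(1/\varepsilon)$ attains the optimal power of $1/\varepsilon$. Any strengthening of the local guarantees of [ZDL] to global ones must therefore pay essentially these costs, or restrict the instances.

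Our images are artificial and use $O(\log n)$ bits per pixel, so the results do not conflict with the good behavior of the PD method on natural images. We have not treated a fixed number of gray levels or singular operators $A$, and the logarithmic gaps remain open.
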